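\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\win}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\ }
\newcommand{\eop}{\hfill$\Box$\par}

\begin{document}

\title{On the complexity of characterizing the exponential distribution via hypoexponential identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several linear relations among hypoexponential densities are known to characterize the exponential distribution, usually under Cram\'er's condition. We consider all such relations with rational weights and rational scale factors, and determine how hard it is to recognize the characterizing ones. Among non-negative laws satisfying Cram\'er's condition the problem is $\Pi^0_2$-complete. Among all non-negative laws it is $\Pi^1_1$-complete. Thus neither problem has an algorithm, and the second does not even have a necessary and sufficient condition expressible in first-order arithmetic. The second result holds already for a one-parameter family of identities, each of which characterizes the exponential distribution among laws with finite mean.
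\end{abstract}

\section{Introduction and main results}

Let $X_1,X_2,\ldots$ be independent copies of a non-negative random variable $X$ with Laplace transform (LT) $\Phi$. When $X$ is exponential, a linear form $\mu_1X_1+\ldots+\mu_nX_n$ with positive coefficients is {\it hypoexponential}, and partial fractions give many linear relations among the densities of such forms. The simplest one is
\begin{equation}\label{AV}
\Phi(t)\Phi(2t)=2\Phi(2t)-\Phi(t),\qquad t\ge0 .
\end{equation}
Arnold and Villase\~nor \cite{AV} showed that (\ref{AV}) characterizes the exponential distribution among densities with finite mean. Yanev treated forms with any number of distinct positive coefficients \cite{Y20}, and then the exponentially modified Erlang form $X_1+\ldots+X_n+\mu X_{n+1}$ \cite{Y22}. Both papers compare Taylor coefficients and assume {\it Cram\'er's condition}, that is, $\E[\e^{tX}]<\infty$ for some $t>0$. Coefficients of both signs were studied, under further assumptions, in \cite{RR}.

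The study of more complicated patterns of rates is proposed in \cite{Y22}. One may also ask whether moment assumptions are needed. For (\ref{AV}) they are not. Indeed, (\ref{AV}) says that $(1/\Phi(t)-1)/t$ does not change when $t$ is halved. This function therefore equals its limit $\E[X]$ at zero, and $X$ is exponential or zero.

To state the general problem, for $P\in\Q[y_1,\ldots,y_r]$ put
\[
P[\Phi](t)=P(\Phi(t),\Phi(2t),\ldots,\Phi(rt)).
\]
Each monomial of $P[\Phi]$ is the LT of a linear form. After rescaling $t$, every linear relation among the laws of linear forms, with rational weights and positive rational $\mu_j$, can be written as $P[\Phi]\equiv0$. A law with this property is a {\it solution} of $P$. We call $P$ a {\it hypoexponential identity} if the exponential laws are solutions. It {\it characterizes} the exponential distribution in a class of laws if every solution in the class, apart from $X=0$, is exponential.

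Separating the positive and negative terms of $P$, one sees that such an identity asserts the equidistribution of two linear forms with random coefficients. Characterizations of this kind go back to Zinger and Linnik \cite{ZL}; for the exponential law see \cite{KV}. For two forms with constant coefficients there is a model answer. Linnik found when their equidistribution characterizes the normal law, without moment assumptions, in terms of the real zeros of an exponential sum (see \cite{KLR}, and \cite{Z} for the case of equal largest coefficients).

{\it Is there a criterion that tells which hypoexponential identities characterize the exponential distribution, with or without Cram\'er's condition?}

The answer uses two standard notions \cite{Ro}. A set of integers, or of polynomials coded by integers, is $\Pi^0_2$ if membership can be written as ``for every $i$ there is $j$ such that \ldots'', followed by a decidable condition. It is $\Pi^1_1$ if membership can be written as ``for every infinite sequence of integers \ldots'', followed by a condition whose quantifiers range over integers. A set is {\it hard} for a class if every set in the class reduces to it by a computable map. It is {\it complete} if it also belongs to the class.

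\head{Theorem 1} {\it The set of hypoexponential identities that characterize the exponential distribution among all non-negative laws is $\Pi^1_1$-complete. Moreover, there are a $\Pi^1_1$-complete set $\mathcal W\subset\N$ and a polynomial $P(k;y_1,\ldots,y_r)$ with integer coefficients such that, for every $k\in\N$, $P_k=P(k;\cdot)$ is a hypoexponential identity and the following hold.

(i) $P_k$ characterizes the exponential distribution among non-negative laws with finite mean.

(ii) If $k\in\mathcal W$, it does so among all non-negative laws.

(iii) If $k\notin\mathcal W$, it has a non-exponential solution which is a mixture of exponential laws.}

\head{Theorem 2} {\it The set of hypoexponential identities that characterize the exponential distribution among non-negative laws satisfying Cram\'er's condition is $\Pi^0_2$-complete. It remains $\Pi^0_2$-hard if the laws are also required to be absolutely continuous.}

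\medskip
By Theorem 2, under the assumptions of \cite{Y20,Y22} no algorithm can list the characterizing identities, and none can list the others. Theorem 1 excludes much more than an algorithm, because a $\Pi^1_1$-complete set is not definable in first-order arithmetic. Take any quantities computable from the identity, such as Taylor coefficients, determinants or values of exponential sums. No condition formed from them by finitely many quantifiers over integers or rationals is necessary and sufficient, even if we allow conditions that cannot be checked. By part (i), this is already so for the question whether Cram\'er's condition can be dropped from a valid characterization. By part (iii), assuming a completely monotone density does not help.

The closest undecidability results known to us concern systems of difference equations in sequences \cite{PSW} and regular sequences \cite{AS,KS}. Here there is one unknown function, and it must be a Laplace transform. In particular it is analytic, so it cannot be pieced together from local solutions. We borrow the counting of digits from \cite{AS,KS}. Obtaining $\Pi^1_1$-hardness from events that must recur infinitely often is a device from \cite{H}, and timers with resets are used in \cite{AD}. The contraction argument in Lemma 3 follows the idea of the anti-integrable limit \cite{AA}.

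Section 2 contains five lemmas. The theorems are proved in Section 3, and Section 4 discusses their scope.

\section{Auxiliary results}

Lemmas 1--3 are needed for Theorem 1, and Lemmas 4--5 for Theorem 2. We use the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem \cite{M}: every recursively enumerable relation on the positive, or on the non-negative, integers is a projection of the set of zeros, in such integers, of an integer polynomial.

Let $\chi\in\{-1,1\}^{\Z}$. Call $n$ a {\it switch} if $\chi_n\ne\chi_{n-1}$, and call the distances between successive switches {\it gaps}. Let $N_n$ be the number of switches not exceeding $n$. Define $M_n$, $n\in\Z$, by $M_0=0$ and $M_{n+1}=M_n+\chi_n$.

\head{Lemma 1} {\it There are a $\Pi^1_1$-complete set $\mathcal W$ and a polynomial $B\in\Z[k,g_1,\ldots,g_\nu]$ with the following properties. Call an infinite sequence of positive integers $k$-good if any $\nu$ consecutive terms form a zero of $B(k;\cdot)$.

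(i) If $k\in\mathcal W$, there is no $k$-good sequence.

(ii) If $k\notin\mathcal W$ and $A\in\N$, there is $\chi$, with $\chi_n=-1$ for $n<0$, whose gaps form a $k$-good sequence and for which}
\begin{equation}\label{walk}
\inf_n\,(M_n-AN_n)>-\infty,\qquad \sum_{n\ge0}(1+|M_n|)^{-2}=\infty .
\end{equation}

\head{Proof.} Let $\succ_k$ be the $k$th recursively enumerable binary relation on the positive integers. The set $\mathcal W$ of those $k$ for which there is no infinite chain $m_1\succ_k m_2\succ_k\ldots$ is $\Pi^1_1$-complete \cite[Chapter 16]{Ro}. By DPRM there is a polynomial $D$ such that $m\succ_k m'$ iff $D(k,m,m',z)=0$ for some vector $z$ of positive integers. Let $a-2$ be the length of $z$.

A {\it group} is a word $(1,1,2,v_1,2,v_2,\ldots,2,v_a,2)$, of odd length $\ell=2a+3$. Two successive groups with entries $v$ and $v'$ are {\it linked} if $D(k,v_1,v_1',v_2,\ldots,v_{a-1})=0$. The entry $v_a$ is unrestricted. Put $\nu=3\ell$. For $1\le i\le\ell$, the statement that two linked groups start at position $i$ of $(g_1,\ldots,g_\nu)$ is the vanishing of a sum of squares. Let $B$ be the product of these $\ell$ sums.

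Suppose that two linked groups start at position $i$ of a good sequence. Then two linked groups also start at one of the positions $i+1,\ldots,i+\ell$. This position is $i+\ell$, since the pattern $1,1$ occurs only at the start of a group. Repeating the argument gives an infinite chain, which proves (i).

Conversely, an infinite chain gives an infinite string of linked groups. Delete its first entry and use the rest as gaps, with the first switch at $0$. The entries $v_j$ are then lengths of runs of $+1$ in odd groups and of $-1$ in even groups. Choose the unrestricted entries in groups $2i-1$ and $2i$ so that this pair lasts at least $i$ steps and raises $M$ by exactly $2\ell A$. The pair contains at most $2\ell$ switches, and within it $M$ never falls more than $2\ell$ below its initial value. This gives the first part of (\ref{walk}). On the last $i$ steps of the pair, $|M_n|=O(i)$. The second part follows because $\sum1/i=\infty$. \eop

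\medskip
The next lemma inverts the operator
\[
\Lambda Y(x)=Y(x+\log2)+Y(x+\log3)-2Y(x).
\]

\head{Lemma 2} {\it There is a real Schwartz function $\kappa$, with integral $1/\log6$, with the following property. If $w$ is bounded and holomorphic in $|\im x|<5$, then every primitive $Y$ of
\[
Kw(x)=\frac12\int_\R\kappa(v)\,[w(x+v+{\rm i})+w(x+v-{\rm i})]\,dv,\qquad|\im x|<4,
\]
satisfies $\Lambda Y=w$.}

\head{Proof.} We have $\Lambda Y(x)=\int\theta(v)Y'(x+v)\,dv$, where $\theta={\bf 1}_{[0,\log2]}+{\bf 1}_{[0,\log3]}$. The Fourier transform $\hat\theta(\xi)=(2^{{\rm i}\xi}+3^{{\rm i}\xi}-2)/({\rm i}\xi)$ has bounded derivatives and no real zeros, and $\hat\theta(0)=\log6$. Let $a$ and $b$ be the integers nearest to $\xi\log2/(2\pi)$ and $\xi\log3/(2\pi)$. Then
\[
|\xi\hat\theta(\xi)|\ge2-\cos(\xi\log2)-\cos(\xi\log3)\ge c\,(a\log3-b\log2)^2
\]
with $c>0$. By Baker's theorem \cite[Theorem 3.1]{B}, $|a\log3-b\log2|\ge(2+|a|+|b|)^{-C}$ for integers $(a,b)\ne(0,0)$. Hence all derivatives of $1/\hat\theta$ grow at most polynomially, and $\hat\kappa(\xi)=1/(\hat\theta(\xi)\cosh\xi)$ defines a real Schwartz function. Since $\theta*\kappa(v)=1/(2\cosh(\pi v/2))$, we obtain
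\[
\Lambda Y(x)=\int_\R\frac{w(x+v+{\rm i})+w(x+v-{\rm i})}{4\cosh(\pi v/2)}\,dv=w(x)
\]
by the Poisson formula for a strip. \eop

\medskip
We now fix a periodic function that will serve as a clock. Put $m=2\nu+3$ and $h=2m+8$, and consider the oval
\[
\Gamma:\quad \xi^2+\zeta^2+23\,\xi^2\zeta^2=1 .
\]
It is the group of real points of an elliptic curve in Edwards form \cite{BL}, with neutral element $(0,1)$. The double of $(1/2,1/3)$ is $(12/13,-5/59)$. This point differs from the torsion point $(-1,0)$ but is congruent to it modulo $5$, a prime of good reduction. Since torsion injects under this reduction, the point has infinite order. So rational points are dense in $\Gamma$.

Write the points of $\Gamma$ as $r(\varphi)(\sin\varphi,\cos\varphi)$, with $r$ analytic and of period $\pi/2$. Let $\varphi(s)$ be $\pi s/(2h)$ plus a small trigonometric polynomial of period $h$ vanishing at $0$. By density we can choose it so that all integers $s$ give rational points. Put $p(s)=r(\varphi(s))\sin\varphi(s)$. Then $s\mapsto(p(s),p(s+h))$ is an analytic diffeomorphism of $\R/4h\Z$ onto $\Gamma$, and
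\begin{equation}\label{clock}
p(s+2h)=-p(s),\qquad p(\Z)\subset\Q .
\end{equation}
The real zeros of $p$ are simple and form the set $2h\Z$.

We call $[2hn,2h(n+1))$ the $n$th {\it block}. Fix a smooth $\beta:\R\to[0,1]$ which equals $1$ on $[4,h-4]$ and $0$ outside $(3,h-3)$. For $\delta>0$ put
\[
V_\chi(s)=p(s)+\delta\sum_n\chi_n\,\beta(s-2hn).
\]
The {\it window} of radius $J$ of a function $U$ at $s$ is the vector $(U(s+j))_{|j|\le J}$. If $F$ is a function of $2J+1$ variables, $F\win U(s)$ denotes its value on this window. The next lemma gives one equation with an analytic solution near every $V_\chi$.

\head{Lemma 3} {\it For every sufficiently small rational $\delta>0$ there are an odd polynomial $f$ in $8h+1$ variables with rational coefficients, numbers $0<\rho'<\rho<\delta/(4h)$, and a strip $S=\{|\im s|<\eta\}$ with $0<\eta<1$, such that the following hold for all $\chi$.

(i) $V_\chi=p+f\win{V_\chi}$ on $\Z$.

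(ii) For each real $s$, $\sum_j|\partial f/\partial z_j|\le1/4$ on the convex set where $|\re z_j-V_\chi(s+j)|\le\rho$ and $|\im z_j|\le\rho'$ for all $j$.

(iii) The equation $W=p+f\win W$ has a unique real solution $W_\chi$ on $\R$ within $\rho$ of $V_\chi$. It equals $V_\chi$ on $\Z$ and extends holomorphically to $S$, where $|\re W_\chi(s)-V_\chi(\re s)|\le\rho/2$ and $|\im W_\chi(s)|\le\rho'/2$.}

\head{Proof.} Let $v(s,\chi)$ be the window of radius $4h$ of $V_\chi$ at $s$. These vectors form a compact set $\mathcal K$, and $\mathcal K=-\mathcal K$ by (\ref{clock}).

Fix $(s_0,\chi)$, with $s_0$ in block $n$, and suppose that $v=v(s,\chi')$ is within $\delta$ of $v(s_0,\chi)$. The entries with indices $0$ and $h$ show that $s=s_0+O(\delta)$ modulo $4h$. Shifting $s$ and $\chi'$, we may assume $|s-s_0|<1$. Choose $|j|\le2h$ with $s_0+j$ within $1$ of $2h\Z$. The entries $j$ and $j+h$ of $v$ are exactly $p(s+j)$ and $p(s+j+h)$. Their polar angle gives $s=\vartheta(v)$, where $\vartheta$ is smooth and its gradient is bounded independently of $\delta$. If $v$ is close enough to $v(s_0,\chi)$, an entry on the plateau of the $n$th bump now gives $\chi'_n=\chi_n$. Therefore
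\[
V_{\chi'}(s)-p(s)=\delta\chi_n\,\beta(\vartheta(v)-2hn).
\]

Thus $V_\chi(s)-p(s)$ is a well-defined odd function on $\mathcal K$, and locally it is the restriction of a smooth function with gradient $O(\delta)$. Glue these functions by a partition of unity into a smooth function $f^*$. They agree on $\mathcal K$, so the derivatives of the partition cancel there. For small $\delta$, and then small $\rho$, we get $\sum_j|\partial f^*/\partial z_j|<1/8$ on the closed real $\rho$-neighbourhood of $\mathcal K$ in the maximum norm.

Approximate $f^*$ in $C^1$ on this neighbourhood by a polynomial $f$, keeping the strict gradient bound and making $|f-f^*|<\rho/8$ on $\mathcal K$. The windows with $s\in\Z$ are finitely many rational points, at which $f^*$ is rational. A small correction makes $f=f^*$ at these points and makes the coefficients of $f$ rational. Replace $f$ by its odd part. Now (i) holds, and (ii) holds for some $\rho'\le\rho/2$.

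On each coset $s+\Z$, the map $W\mapsto p+f\win W$ is a contraction of the real ball of radius $\rho$ about $V_\chi$, with constant $1/8$. Its fixed point $W_\chi$ lies within $\rho/7$ of $V_\chi$, and equals $V_\chi$ on $\Z$ by (i). For real $s_0$ and complex $|z|<\eta$, consider the map
\[
(v_j)_{j\in\Z}\mapsto\big(p(s_0+z+j)+f\win v(j)\big)_{j\in\Z}.
\]
If $\eta$ is small, independently of $s_0$ and $\chi$, this is a contraction of the complex $\ell^\infty$-ball of radius $\rho'/2$ about $(W_\chi(s_0+j))_j$. Its fixed point is holomorphic in $z$. For real $z$ it is real and within $\rho$ of $(V_\chi(s_0+z+j))_j$, so it equals $(W_\chi(s_0+z+j))_j$. This gives the extension and the bounds in (iii). \eop

\medskip
The last two lemmas use {\it resultant systems}. Given finitely many binary forms whose coefficients are polynomials over $\Q$ in some parameters, one can compute finitely many polynomials in the parameters that vanish exactly when the forms have a common projective zero. This equivalence holds over every algebraically closed field of characteristic zero.

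Let $\ell\ge2$ and $b=\ell+1$. For $x\in(0,1)$ and $1\le i\le\ell$, let $n_i(x)$ count the digits $i$ before the first zero in the base $b$ expansion of $x$. Under Lebesgue measure the vector ${\bf n}(x)$ has generating function $1/(b-s_1-\ldots-s_\ell)$. So it takes every non-negative integer value with positive probability, and its moments are computable integers. For a polynomial $H$ in $\ell$ variables put
\[
F_H(t)=\int_0^1\e^{-tx}H({\bf n}(x))\,dx .
\]

\head{Lemma 4} {\it From a non-zero $H$ with rational coefficients one can compute a finite set $\mathcal E$ of polynomials over $\Q$ with the following properties. The equations $E[G]\equiv0$, $E\in\mathcal E$, hold for every constant multiple $G$ of $F_H$. Every solution $G$ holomorphic near $0$ is a polynomial or has the form $cF_H(\theta t)$ with $c,\theta\in\C\setminus\{0\}$.}

\head{Proof.} Let $\mathcal P$ be the space of complex polynomials in $\ell$ variables of degree at most $\deg H$. With ${\bf e}_i$ the unit vectors, define on $\mathcal P$
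\[
(A(z)g)({\bf n})=\frac1b\Big(g(0)+\sum_{i=1}^\ell z^ig({\bf n}+{\bf e}_i)\Big).
\]
Conditioning on the first digit gives $F_g(bt)=F_{A(\e^{-t})g}(t)$. The operator $A(1)$ is triangular with respect to degree. It has the simple eigenvalue $1$, and its only other possible eigenvalue is $\ell/b$, which is not an integer power of $b$.

Put $H_0=H$ and $H_{j+1}(z)=A(z)H_j(z^b)$, so that $F_H(b^jt)=F_{H_j(\e^{-t})}(t)$. Let $d$ be least such that $H_0,\ldots,H_d$ are linearly dependent over $\Q(z)$. Write $\sum_jp_j(z)H_j(z)=0$ with coprime $p_j\in\Q[z]$. Then $F_H$ solves
\begin{equation}\label{mahler}
\sum_{j=0}^dp_j(\e^{-t})\,G(b^jt)=0 .
\end{equation}

We first show that every power series solution of (\ref{mahler}) is a multiple of $F_H$. On $\mathcal P((t))$ put $\mathcal Av(t)=A(\e^{-t})v(bt)$. The vectors $\mathcal A^jH=H_j(\e^{-t})$, $j<d$, form a basis over $\C((t))$ of an $\mathcal A$-invariant space $\mathcal V$. A solution $G\ne0$ defines a linear functional $\psi$ on $\mathcal V$ by $\psi(\mathcal A^jH)=G(b^jt)$, and $\psi(\mathcal Av)(t)=\psi(v)(bt)$. Let $\mathcal V_0=\mathcal V\cap\mathcal P[[t]]$. Then $\psi(\mathcal V_0)=t^s\C[[t]]$ for some integer $s$. The coefficient of $t^s$ induces a non-zero functional $\bar\psi$ on the $A(1)$-invariant space $\mathcal V_0/t\mathcal V_0\subset\mathcal P$, and $\bar\psi A(1)=b^s\bar\psi$. Hence $s=0$ and $\bar\psi$ is unique up to a factor. Two independent solutions would have a combination with $s>0$, which is impossible.

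Let $\Delta=\max_j\deg p_j$. Take for $\mathcal E$ the resultant system of the polynomials
\[
\sum_jp_j(z^i)\,y_{ib^j},\qquad i=1,\ldots,\Delta+1,
\]
regarded as having degree $i\Delta$ in $z$. The multiples of $F_H$ satisfy $\mathcal E$, with common zero $z=\e^{-t}$.

Conversely, let $G$ satisfy $\mathcal E$ and not be a polynomial. The functions $G(b^jt)$ are linearly independent over $\C$, since a non-trivial relation would force all but finitely many Taylor coefficients of $G$ to vanish. There is a common projective zero $z(t)$ over the field of Puiseux series. By the independence it is not a constant or $\infty$. The $\Delta+1$ series $z(t/i)^i$ are roots of the non-zero polynomial $\sum_jp_j(\cdot)G(b^jt)$, of degree at most $\Delta$. Thus $z(t/i)^i=z(t/i')^{i'}$ for some $i<i'$.

Comparing leading terms gives $z=z_0\exp(\sum_{s>0}a_st^s)$ with $z_0^{i'-i}=1$. Comparing logarithms gives $a_s=0$ for $s\ne1$. So $z=z_0\e^{-\theta t}$ with $\theta\ne0$, and the root with index $i'-i$ is $\e^{-\theta t}$. Therefore $G(t/\theta)$ solves (\ref{mahler}). \eop

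\head{Lemma 5} {\it From a finite set $\mathcal E\subset\Q[y_1,\ldots,y_r]$ one can compute a polynomial $P$ over $\Q$ with the following property. An LT $\Phi$ solves $P$ iff, for some complex $(\alpha_0,\alpha_1)\ne(0,0)$, the function $\Phi(t)-\alpha_0/(\alpha_0+\alpha_1t)$ satisfies all equations of $\mathcal E$.}

\head{Proof.} After multiplication by a power of $\prod_{j\le r}(\alpha_0+j\alpha_1t)$, the equations become
\begin{equation}\label{elim}
\sum_{i=0}^n\alpha_0^{n-i}\alpha_1^i\,t^i\,{\bf Q}_i[\Phi](t)=0,
\end{equation}
where the ${\bf Q}_i$ are vectors of polynomials. Let $I=\{2^a3^b:a,b\ge0,\ a+b\le n+1\}$. Write (\ref{elim}) at the points $\mu t$, $\mu\in I$, and regard the results as forms in $(\alpha_0,\alpha_1t)$. Let $P$ be the sum of squares of their resultant system. As $\Phi$ is real, $P[\Phi](t)=0$ iff some $(\alpha_0,\alpha_1)\ne(0,0)$ satisfies (\ref{elim}) at all these points. It remains to show that, for a suitable $t$, such a pair satisfies (\ref{elim}) everywhere.

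Let ${\bf A}(t)$ be the matrix with columns $t^i{\bf Q}_i[\Phi](t)$. Let $\mathcal V_j$ be the span of the rows of all ${\bf A}(2^a3^bt)$ with $a+b\le j$, over the field of meromorphic functions in $\re t>0$. These spaces increase, so $\mathcal V_j=\mathcal V_{j+1}$ for some $j\le n+1$. Then $\mathcal V_j$ is invariant under $t\mapsto2t$ and $t\mapsto3t$, and so is its reduced row echelon basis. The group generated by $2$ and $3$ is dense in $(0,\infty)$, so this basis is constant. Its complex span contains the rows of ${\bf A}$ at every point. For $t$ outside a discrete set, the rows of the ${\bf A}(\mu t)$, $\mu\in I$, have this same span. Any such $t$ will do. \eop

\section{Proofs of the theorems}

\subsection{Proof of Theorem 1}

A law can be coded by a sequence of integers listing approximations to its distribution function at the rationals. Being such a code, solving $P$, and violating (\ref{AV}) are arithmetical conditions, since it suffices to test rational $t$. So the set in the theorem is $\Pi^1_1$, and it remains to construct $P_k$.

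The identity will force a transform of $\Phi$, sampled along one geometric progression, to spell out a sign sequence whose gaps obey $B$. The condition $\Phi(0+)=1$ will force infinitely many switches. We use a small rational $\varepsilon\le1/4$ and a large $L$ with $\e^L\in\N$. They are fixed in Steps 4 and 5, independently of $k$.

\step{Step 1. Encoding.} To block $n$ we attach a vector $r_n=(a_0,b_0,\ldots,a_\nu,b_\nu,c)_n\in\R^m$, subject to the rules
\begin{equation}\label{rules}
\begin{aligned}
&(a_i,b_i)_n=\varepsilon\,(a_i,a_i+b_i)_{n-1}&&\text{if $n$ is not a switch},\\
&(a_0,b_0)_n=(\varepsilon,0),\quad(a_i,b_i)_n=\varepsilon\,(a_{i-1},a_{i-1}+b_{i-1})_{n-1}\ \ (i\ge1)&&\text{if $n$ is a switch},\\
&c_n=\varepsilon\,|r_n|^2&&\text{for all $n$}.
\end{aligned}
\end{equation}
Here $|\cdot|$ is the Euclidean norm; the last rule serves only to bound $r_n$. If the $(i+1)$th most recent switch occurred $\tau_i\ge0$ steps ago, then $a_i=\varepsilon^{\tau_i+1}$ and $b_i=\tau_ia_i$. Substitute $\tau_i=b_i/a_i$ in $B(k;\tau_\nu-\tau_{\nu-1},\ldots,\tau_1-\tau_0)$, and multiply by $(a_0\cdots a_\nu)^{1+\deg B}(1+k)^{-\deg B}$. This gives a polynomial $B_k$ whose coefficients are bounded in $k$ and which vanishes when some $a_i=0$. Our final rule is
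\begin{equation}\label{test}
B_k(r_n)=0 .
\end{equation}
Once $\nu+1$ switches have occurred, it says that the last $\nu$ gaps form a zero of $B(k;\cdot)$.

Call the integers $2hn+4+i$, $1\le i\le m$, {\it register sites}. The {\it code} of $(\chi,r)$ is the sequence $u$ on $\Z$ obtained from $V_\chi$ by adding $\chi_nr_{n,i}$ at the site $2hn+4+i$. A {\it type} consists of a residue $j$ modulo $4h$ and two signs, one for the block containing $j$ and one for the preceding block. Given a type, any vector in $\R^{8h+1}$ can be read as the window at $j$ of a code. This expresses the vectors $r$ of the two blocks as affine functions of the window.

For $j\in\Z$ and a sign sequence $\chi$, consider the affine space of vectors that agree with the window of radius $4h$ of $V_\chi$ at $j$, except at register sites. There are finitely many such spaces, all defined over $\Q$. Suppose that two of them meet. Since $h>2m$, there are indices $i$ and $i+h$ which are not register sites for either. For small $\delta$, these entries show that the two residues $j$ agree. Hence the spaces coincide, and the entries at the sites $2hn+4$ show that their types agree. We fix such a $\delta$, small enough also for Lemma 3.

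By the Chinese remainder theorem, a polynomial can be prescribed separately on each of these spaces. At a register site we prescribe $\chi_n/\varepsilon$ times the corresponding right-hand side of (\ref{rules}). At other sites we prescribe zero. This gives a polynomial $R$ over $\Q$, independent of $\varepsilon$ and $k$, such that $u-\varepsilon R\win u=V_\chi$ on $\Z$ for every code obeying (\ref{rules}). Negating a window adds $2h$ to $j$, reverses the signs and preserves $r$. So we may replace $R$ by its odd part.

Define an odd polynomial $Q$, on windows of radius $8h$, by
\[
Q\win U=V-f\win V,\qquad V=U-\varepsilon R\win U .
\]
By Lemma 3(i), $Q\win u=p$ on $\Z$ for every code obeying (\ref{rules}).

For a type $\alpha$ with residue $j$, let $T_\alpha$ be the sum of the squared differences between the two sides of the following equations:
\begin{itemize}
\item each non-register entry in the two blocks equals the value of $V_\chi$ prescribed by $\alpha$;
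\item (\ref{rules}) and (\ref{test}) hold for the block containing $j$;
\item $Q=p(j)$.
\end{itemize}
Put $T=\prod_\alpha T_\alpha$. This polynomial is non-negative and even, and its coefficients are bounded uniformly in $k$ and $\varepsilon$. It vanishes on every window of a code obeying (\ref{rules}) and (\ref{test}).

If $T\le1/(4\varepsilon)$ at a real vector, then some $T_\alpha\le1/(4\varepsilon)$. The central entry of the vector is then bounded, either directly or by the last rule in (\ref{rules}). Let $y_*\ge1$ be an integer bound for its modulus, independent of $k$.

\step{Step 2. The identity.} If $X$ is not identically zero, put
\begin{equation}\label{transform}
Y(x)=\frac{\Phi(\e^{-x})}{1-\Phi(\e^{-x})},\qquad w=\Lambda Y,\qquad y(s)=\sqrt{y_*^2+\frac1{w(Ls)}} .
\end{equation}
The function $Y$ is real analytic and strictly increasing, and $Y(\infty)=\infty$. So $w>0$, and $y>y_*$ is real analytic.

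Take variables $z_j$, $|j|\le20h$. Let $U_j=z_{j+1}-z_j$. Let $q_j$ and $T_j$ be the values of $Q$ and $T$ on the window of $(U_i)$ at $j$, and let $Z_j=q_j^2+\varepsilon T_j$. Put
\begin{align*}
E_j&=Z_j^2q_{j+h}^2+q_j^2Z_{j+h}^2+23Z_j^2Z_{j+h}^2-q_j^2q_{j+h}^2,\\
\Sigma&=(Z_0q_{2h}+Z_{2h}q_0)^2+\sum_{|j|\le10h}E_j^2 .
\end{align*}
The product of $\Sigma$ over all changes of sign of the $z_j$ is a polynomial in the $z_j^2$. Substitute $z_j^2=y(s+j)^2$. The result is a rational function of the values of $\Phi$ at fixed rational multiples of $\e^{-Ls}$, with denominators that do not vanish. Clear the denominators, including the powers of $1+k$, and rescale the argument. Finally, multiply by the polynomial $y_1y_2-2y_2+y_1$ of (\ref{AV}). This defines the hypoexponential identity $P_k$.

By analyticity, a law which is neither exponential nor zero solves $P_k$ iff, for some fixed signs $\sigma_j$,
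\begin{equation}\label{signed}
\Sigma=0\quad\text{at}\quad z_j=\sigma_j\,y(s+j),\quad\text{for all }s\in\R .
\end{equation}

\step{Step 3. Proof of (i) and (ii).} Assume (\ref{signed}), and regard $U_j,q_j,T_j,Z_j$ as analytic functions of $s$.

No $T_j$ vanishes identically. Otherwise one of its factors would, and for some $i$ we would have $U_i\equiv0$ and $|U_{i+1}|\equiv|p(1)|\in(0,1]$. The first identity gives $y$ period $1$. Then $|U_{i+1}|$ is zero or exceeds $2y_*$, a contradiction.

Let $|j|\le10h$. Since $Z_j$ and $Z_{j+h}$ are not identically zero, $E_j\equiv0$ shows that $q_j$ and $q_{j+h}$ are not identically zero either. So the ratios $p_j=Z_j/q_j$ satisfy $(p_j,p_{j+h})\in\Gamma$ off a discrete set. In particular $p_j$ extends continuously to $\R$, and
\begin{equation}\label{key}
1\ge|p_j|\ge\max\{|q_j|,\ 2\sqrt{\varepsilon T_j}\}.
\end{equation}
Hence $|U_j|\le y_*$, which forces $\sigma_j=\sigma_{j+1}$. Thus $U_j(s)=U(s+j)$ for $|j|\le10h$, where $U(s)=\sigma_0(y(s+1)-y(s))$.

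The first term of $\Sigma$ now gives $p_0(s+2h)=-p_0(s)$. So $p_0$ vanishes on some progression $s_0+2h\Z$. By (\ref{key}), $Q\win U=T\win U=0$ there. At each of these points some $T_\alpha$ vanishes, and its residue is $0$ or $2h$ because $Q=0$. The entries with indices $1$ and $4$ in a block determine the sign of the clock and $\chi_n$, so the readings of overlapping windows agree. After shifting $s_0$ by $2h$ if necessary, $(U(s_0+j))_{j\in\Z}$ is therefore the code of some $(\chi,r)$ obeying (\ref{rules}) and (\ref{test}).

If $\E[X]<\infty$, then $w(x)\sim3\e^x/\E[X]$, so $U(s)\to0$ as $s\to\infty$. This contradicts $|U(s_0+2hn+1)|=|p(1)|$ and proves (i).

Suppose that $\chi_n$ is constant for large $n$. Then the $a_i$ and $b_i$ tend to zero, $c_n\ge0$, and $p$ sums to zero over two successive blocks. The increments of $y(s_0+4hn)$ therefore eventually have a fixed sign and modulus at least $\delta$. As $y>0$, this sequence grows at least linearly. With $x_n=L(s_0+4hn)$ we obtain $\sum_{n\ge0}w(x_n)<\infty$.

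Put $t=\e^{-x_n}$ and $a=\e^{4hL}$. Since $\Phi$ is convex and decreasing,
\[
Y(x_n)-Y(x_{n-1})=\frac{\Phi(t)-\Phi(at)}{(1-\Phi(t))(1-\Phi(at))}
\le\frac{2a\,(\Phi(t/2)-\Phi(t))}{(1-\Phi(t))(1-\Phi(t/2))}\le2a\,w(x_n).
\]
Hence $Y$ is bounded, a contradiction. So there are infinitely many positive switches. By (\ref{test}) their gaps form a $k$-good sequence, and Lemma 1(i) gives $k\notin\mathcal W$. This proves (ii).

\step{Step 4. Analytic interpolation of a code.} Let $\chi$ be constant, or as in Lemma 1(ii). Define $r_n$ by (\ref{rules}), taking $r_n=0$ before the first switch and taking the smaller root for $c_n$. Then $r_n=O(\varepsilon)$ and (\ref{test}) holds. Let $u$ be the code. In this step, implied constants do not depend on $k$, $\chi$ or $\varepsilon$.

Shrink $S$ so that $p$ is holomorphic near its closure and has no zeros there other than $2h\Z$. If $G$ is holomorphic in $S$ and vanishes on $\Z$, the maximum principle gives
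\begin{equation}\label{divide}
|G(s)/p(s)|\le C\sup\{|G(s')|:s'\in S,\ |s'-s|\le2\}.
\end{equation}

Let $\mathcal B_\chi$ be the set of functions $U$ holomorphic in $S$, real on $\R$, equal to $u$ on $\Z$, and with $\sup_S|U-W_\chi|\le\gamma$. We first fix $\gamma\le\rho'/2$ small, and then take $\varepsilon$ small. The set is complete in the supremum norm. It is not empty, since it contains
\[
W_\chi(s)+\sum_{j\in\Z}\big(u(j)-V_\chi(j)\big)\Big(\frac{\sin\pi(s-j)}{\pi(s-j)}\Big)^2 .
\]

For $U\in\mathcal B_\chi$ put $q=Q\win U$. Then $q-p$ vanishes on $\Z$ and has modulus at most $2\gamma+O(\varepsilon)$. By (\ref{divide}), $|q/p-1|\le1/2$. The function $T\win U$ is non-negative on $\R$ and vanishes on $\Z$, so these zeros are at least double. Hence $T\win U/q$ is bounded, holomorphic and zero on $\Z$. Define
\[
\mathcal TU=p+U-q-\varepsilon\,T\win U/q=p+f\win U+O(\varepsilon).
\]
This function equals $u$ on $\Z$. By Lemma 3(ii) it is within $\gamma/4+O(\varepsilon)$ of $W_\chi$. So $\mathcal T$ maps $\mathcal B_\chi$ into itself.

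Let $U\in\mathcal B_\chi$ and $\tilde U\in\mathcal B_{\tilde\chi}$, and suppose that $V_\chi=V_{\tilde\chi}$ within distance $4h$ of $\re s$. Then
\begin{equation}\label{local}
|\mathcal TU(s)-\mathcal T\tilde U(s)|\le\tfrac12\sup\{|U(s')-\tilde U(s')|:s'\in S,\ |s'-s|\le9h\}.
\end{equation}
Indeed, the term $f\win U$ contributes a factor $1/4$. The polynomial $U-q-f\win U$ has coefficients $O(\varepsilon)$. The last term of $\mathcal T$ also contributes $O(\varepsilon)$: write $T\win U/q=(T\win U/p)/(q/p)$, and apply (\ref{divide}) to $T\win U-T\win{\tilde U}$ and to $Q\win U-Q\win{\tilde U}$.

We now fix $\varepsilon$. By (\ref{local}), $\mathcal T$ has a unique fixed point $U_\chi\in\mathcal B_\chi$, and
\begin{equation}\label{solved}
Q\win{U_\chi}^2+\varepsilon\,T\win{U_\chi}=p\,Q\win{U_\chi}.
\end{equation}
Write $U_\pm$ for the solutions with $\chi\equiv\pm1$. By uniqueness and the parities of $f$, $Q$ and $T$, the function $U_+$ has period $4h$, and $U_-(s)=-U_+(s+2h)$. Put
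\[
\omega(s)=\frac12\sum_{j=0}^{4h-1}U_+(s+j).
\]
This function is bounded and has period $1$, and $\re\omega\ge\delta-2h\rho\ge\delta/2$ in $S$. The corresponding sum for $U_-$ is $-\omega$.

Iterating (\ref{local}) gives constants $C$ and $\theta<1$ with the following property. If $\re s$ lies in block $n$, $\chi_n=\pm1$, and $n$ is at distance $d$ from the nearest switch, then
\begin{equation}\label{decay}
|U_\chi(s)-U_\pm(s)|\le C\theta^{d}.
\end{equation}

\step{Step 5. Proof of (iii).} Let $k\notin\mathcal W$, and take $\chi$ from Lemma 1(ii) with $A$ large. For a constant $A'>0$ define, in $S$,
\[
y(s)=A'+\sum_{j\ge1}\frac{U_\chi(s-j)}{1+\e^{j-s}}-\sum_{j\ge0}\frac{U_\chi(s+j)}{1+\e^{s+j}} .
\]
Then $y(s+1)-y(s)=U_\chi(s)$, and $y=A'+O(1)$ for $0\le\re s\le1$. Sum the increments, using (\ref{decay}) on each run of equal signs. For $\re s$ in block $n$ this gives
\[
y(s)=A'+\omega(s)M_n+O(1+N_n),
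\]
with a constant independent of $k$, $\chi$ and $A'$. Put $\hat y(s)=A'+|M_n|$. By the first part of (\ref{walk}), if $A$ and then $A'$ are large enough,
\[
\re y\ge\tfrac14\delta\,\hat y\ge2y_*,\qquad|y|\le C\hat y\qquad\text{in }S,
\]
where $C$ is again independent of $k$, $\chi$ and $A'$.

Let $w(x)=1/(y(x/L)^2-y_*^2)$. This function is bounded and holomorphic in $|\im x|<\eta L$ and positive on $\R$. Its modulus lies between two fixed multiples of $\hat y(x/L)^{-2}$. For large $L$, Cauchy's estimate gives $|w'(x)|\le CL^{-1}\hat y(x/L)^{-2}$ in $|\im x|\le5$. Since $\hat y$ changes by $1$ from block to block,
\[
|w(x+v\pm{\rm i})-w(\re x)|\le CL^{-1}(1+|v|)^3\,w(\re x),\qquad v\in\R,\ |\im x|\le\pi .
\]
With $K$ as in Lemma 2, it follows that
\[
Kw(x)=w(\re x)\Big(\frac1{\log6}+O(L^{-1})\Big),\qquad|\im x|\le\pi .
\]
Fix $L$, independently of $k$, so that the error term has modulus less than $1/(2\log6)$.

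Since $M_n=|n|$ for $n<0$, the primitive $Y(x)=\int_{-\infty}^xKw$ exists. It is positive on $\R$, and $Y(\infty)=\infty$ by the second part of (\ref{walk}). As $\re Y'>0$ in $|\im x|<\pi$, the sign of $\im Y(x)$ there is that of $\im x$. Hence
\[
\Phi(t)=\frac{Y(-\log t)}{1+Y(-\log t)}
\]
is holomorphic in $\C\setminus(-\infty,0]$, positive on $(0,\infty)$, and maps the upper half-plane into the lower one. Every such function has the form $c+\int_{[0,\infty)}(\lambda+t)^{-1}\sigma(d\lambda)$, with $c\ge0$ and $\sigma$ a positive measure \cite[Chapter 7]{SSV}. Here $\Phi(\infty)=0$ and $\Phi(0+)=1$. So $c=0$, and $\sigma(d\lambda)/\lambda$ is a probability measure on $(0,\infty)$. Thus $\Phi$ is the LT of a mixture of exponential laws. The mixture is not exponential, because $Y$ grows at most linearly.

By Lemma 2, $\Lambda Y=w$. So the functions (\ref{transform}) attached to $\Phi$ are the ones just constructed. With all $\sigma_j=1$, equation (\ref{solved}) reads $Z_j=p(s+j)q_j$. The equation of $\Gamma$ and (\ref{clock}) now give (\ref{signed}). Hence $\Phi$ solves $P_k$, and the proof is complete. \eop

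\subsection{Proof of Theorem 2}

\step{Upper bound.} Whether $P$ is a hypoexponential identity is decided by substituting $1/(1+t)$. Solutions can be rescaled, and a law satisfying Cram\'er's condition is determined by its moments $m_j$. So a hypoexponential identity fails to characterize iff, for some positive integers $C$ and $i$, it has a solution with
\[
m_0=m_1=1,\qquad0\le m_j\le C^jj!\ \text{ for all }j,\qquad|m_i-i!|\ge1/C .
\]
By Stieltjes' theorem, $(m_j)$ is the moment sequence of a non-negative law iff all the Hankel matrices $(m_{j+j'})$ and $(m_{j+j'+1})$ are positive semidefinite. The law solves $P$ iff all Taylor coefficients of $P[\Phi]$ vanish.

For fixed $C$ and $i$ we have a computable list of closed semialgebraic conditions on a point of a product of compact intervals. They can all be met iff every finite initial part of the list can. The latter is decidable, by Tarski's decision procedure for the real field. Failure thus has the form ``there are $C,i$ such that, for every $n$, a decidable condition holds''. So the set in the theorem is $\Pi^0_2$.

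\step{Lower bound.} Let $\mathcal S_k$ be the $k$th recursively enumerable set. The set of $k$ for which $\mathcal S_k$ is infinite is $\Pi^0_2$-complete \cite[Chapter 14]{Ro}. By DPRM we can compute an integer polynomial $D(n_1,\ldots,n_\ell)$ such that $\mathcal S_k$ is the set of first coordinates of its zeros in non-negative integers. Squaring $D$ and adding the square of a new variable, we may assume that $\ell\ge2$ and that $D$ is non-negative and unbounded for each fixed $n_1$.

Let $H=n_1(D-1)-c_0$, where the integer $c_0$ is chosen so that $F_H(0)=0$. Put $g(x)=H({\bf n}(x))$ on $(0,1)$ and $g=0$ elsewhere. Then $g$ is essentially unbounded above. It is essentially bounded below iff $\mathcal S_k$ is finite. Apply Lemma 4 to $H$, and then Lemma 5. The resulting $P$ is a hypoexponential identity, because the zero function satisfies $\mathcal E$.

Suppose that $\mathcal S_k$ is finite. For small $c>0$, the function $\e^{-x}+cg(x)$ is a non-exponential probability density on $(0,\infty)$ satisfying Cram\'er's condition. Its LT is $1/(1+t)+cF_H(t)$, which solves $P$.

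Suppose that $\mathcal S_k$ is infinite, and let $\Phi$ be a solution satisfying Cram\'er's condition. By Lemmas 4 and 5, $\Phi=\alpha_0/(\alpha_0+\alpha_1t)+G$, where $G$ is a polynomial or $cF_H(\theta t)$ with $c\theta\ne0$. If $\alpha_0=0$, then $G(0)=1$, so $G$ is a polynomial. It is bounded on $(0,\infty)$, and hence $X=0$.

Otherwise $\Phi=1/(1+\tau t)+G$ with $G$ entire and $G(0)=0$. As $\Phi$ is holomorphic near the closed right half-plane, either $\tau=0$ or $\re\tau>0$. In both cases $G$ is bounded on the imaginary axis. If $G$ is a polynomial, it is therefore zero, and $X$ is exponential or zero.

It remains to exclude $G(t)=cF_H(\theta t)$. If $\theta$ were not real, the function $F_H$, which has exponential type, would be bounded on two different lines through the origin. By the Phragm\'en--Lindel\"of principle it would be constant, hence zero, which is false. So $\theta$ is real.

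By uniqueness of Fourier transforms, the law of $X$ is then the sum of $c|\theta|^{-1}g(x/\theta)\,dx$ and of either a unit mass at zero or the measure with bounded density $\tau^{-1}\e^{-x/\tau}$ on $(0,\infty)$. Since $g$ is essentially unbounded in both directions and $c\ne0$, this sum is not a positive measure. This contradiction shows that $P$ characterizes the exponential distribution iff $\mathcal S_k$ is infinite, whether or not absolute continuity is required. \eop

\section{Concluding remarks}

The two theorems show what Cram\'er's condition contributes to the problem. Under it, the candidate laws lie in countably many compact sets, and each set that contains no counterexample is ruled out by finitely many moments. Without it, $1-\Phi(t)$ may tend to zero arbitrarily slowly. The requirement that the total mass be one can then express the existence of an infinite chain in any recursively enumerable relation.

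The identities constructed here are very large, and we have not estimated their size. Our results exclude a general criterion; they do not exclude criteria for special families, such as the partial fraction identities of \cite{Y20,Y22}. The counterexamples in Theorem 1 have infinite mean, and we do not know the exact complexity of the problem among laws with finite mean. We also do not know the least number of distinct rates for which either problem is undecidable.

\end{document}
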